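# When Logic Algorithms Can Be Selected by the Sliding Check: A Combinatorial Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Algorithms that vote over conjunctions from a given family are studied. There are two classes, the training objects are independent and have unit weights, and the conjunction weights are nonnegative and fixed in advance. The question is how long the table must be for the sliding (leave-one-out) check not to overestimate the accuracy of any of $M$ such algorithms. The answer depends on the largest number $N$ of objects among which every pair is cut out by a conjunction. If $N$ is finite, length $(N\log M)^{O(N^4)}$ suffices for all distributions and weights. If $N$ is infinite, length $M^{1/9}$ is necessary in the worst case, even when the Vapnik–Chervonenkis dimension is finite. For $d$ real features, tables of length $m$, and lists of $m^a$ algorithms with fixed $a\ge9$, worst-case reliability is lost at $d=(1+o(1))\log_2\log_2m$.

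## 1. NOTATION AND FORMULATION OF THE PROBLEM

Objects from a measurable space $X$ are to be assigned to one of two classes $K_1,K_2$. The training table $T$ consists of $m$ independent pairs $(S_i,y_i)\in X\times\{1,2\}$ with a common distribution $P$.

A family $\mathcal Q$ of measurable subsets of $X$ is given. Its members are called *conjunctions*, and $Q(S)$ denotes the indicator of $Q$. The main examples are the intervals of the Boolean cube $E^d$ and the boxes (products of intervals) in $\mathbb R^d$. Let $k_y(Q)$ be the number of rows of class $K_y$ whose objects lie in $Q$. A conjunction is *admissible* for $K_y$ if $k_{3-y}(Q)=0$.

An *algorithm $\mathcal A$ over $\mathcal Q$* is specified by weights $W_y(Q)\ge W'_y(Q)\ge0$, finitely many of which are nonzero. It computes

$$
\Gamma_y(S)=\sum_{Q:\ k_{3-y}(Q)=0}W_y(Q)\,k_y(Q)\,Q(S)+\sum_{Q:\ k_{3-y}(Q)>0}W'_y(Q)\,k_y(Q)\,Q(S),\qquad y=1,2, \tag{1}
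$$

and chooses the class with the larger estimate. A tie counts as a failure.

For $W'=0$ we obtain the *logic algorithms* of Zhuravlev [1] with unit object weights. Their disjunctive normal forms (DNFs) consist of all admissible conjunctions of positive weight. For $W'=W$ we obtain voting without the admissibility requirement.

Two functionals are compared.

1. The accuracy $\varphi(\mathcal A)$ is the probability, given $T$, that a new object is recognized correctly.
2. The sliding check $\varphi_{sl}(\mathcal A)$ is the share of indices $i$ for which $S_i$ is recognized correctly from the table with row $i$ withdrawn.

In [1], the DNFs are built from the whole table and are kept when a row is withdrawn. The maximum of the sliding check is then the share of nonisolated objects, and it is attained for arbitrary positive weights. Here $S_i$ is nonisolated if the minimal interval $Q(S_i,S_j)$ joining it to some other object of its class is admissible. This result led Zhuravlev to doubt that the sliding check measures the quality of an algorithm.

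We remove the influence of the withdrawn row: the weights are fixed before the table is drawn, and admissibility is examined anew after each withdrawal. Then $\mathsf E\varphi_{sl}(\mathcal A)$ is exactly the mean accuracy of $\mathcal A$ on tables of length $m-1$. This does not settle the doubt, because the sliding check is used to choose among many algorithms, and a maximum of unbiased estimates can be very misleading.

**Definition 1.** The *critical length* $m(\mathcal Q,M)$ is the least $m_0$ with the following property. For every $m\ge m_0$, every $P$, and every list of $M$ algorithms over $\mathcal Q$, with probability at least $0.9$ all algorithms of the list satisfy $\varphi_{sl}\le\varphi+0.1$.

For an independent check, $O(\log M)$ control objects give the analogous guarantee. Our problem is to find the families $\mathcal Q$ for which the sliding check has comparable strength.

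## 2. THE PAIR DIMENSION AND A SUMMARY OF THE RESULTS

A conjunction $Q$ *cuts out* the subset $Q\cap Y$ of a set $Y$.

**Definition 2.** The *pair dimension* $N(\mathcal Q)$ is the supremum of the sizes of finite sets $Y\subset X$ in which every two-element subset is cut out by a conjunction.

For Boolean intervals, these are the sets in which no $Q(S_i,S_j)$ contains a third object. However such a set is divided into two classes of size at least two, it has no isolated objects.

In combinatorics, $N(\mathcal Q)$ is known as the 2-VC dimension, and its dual form is used to bound transversals [2, 3]. It is at least the Vapnik–Chervonenkis (VC) dimension and can be infinite when the latter equals 2.

We prove the following alternative (Theorems 1 and 2, Corollary 2). For all large $M$,

$$
m(\mathcal Q,M)\le(N\ln M)^{CN^4}\ \text{ if }N(\mathcal Q)\le N,\ N\ge 2;\qquad m(\mathcal Q,M)\ge M^{1/9}\ \text{ if }N(\mathcal Q)=\infty .
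$$

Throughout, $C$ and $C_1$ denote absolute constants, whose values may differ between statements. The exponent in the first bound cannot be made independent of $N$ (Proposition 1). For boxes, Section 6 gives a better bound and locates the number of features at which reliability is lost.

The classical estimates for the sliding check control its mean-square error or give polynomially small failure probabilities. They concern local rules [4], potential function rules [5], and empirical risk minimizers [6]; see [7] for recent work. Such estimates justify only short lists. Exponential estimates are known for nearest neighbor rules [8] and under quantitative stability assumptions [9–11]. No stability is assumed here: in (1), a single object can destroy the admissibility of a conjunction of arbitrarily large weight. We know of no earlier combinatorial criterion of this kind for the sliding check.

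Only overestimation can be bounded so strongly. Take majority voting ($\mathcal Q=\{X\}$, $W=W'=1$) with equiprobable classes and odd $m$. With probability of order $m^{-1/2}$ we then have $\varphi_{sl}=0$ and $\varphi=1/2$. The one-sided bound is enough to justify selection (Corollary 1).

## 3. REDUCTION OF THE SLIDING CHECK TO CHAINS OF BLOCKS

Fix an integer $t\ge t_0$, where $t_0$ is a sufficiently large absolute constant, and put

$$
\varepsilon=1/t,\qquad b=t^3 .
$$

Two further parameters $0<\theta\le\sigma\le t^{-3}$ will be chosen later.

Attach to every object an independent tag, uniform on $[0,1]$, which the conjunctions ignore. Tagged objects are called *points*. Their distribution has no atoms, so a set of points can be divided into parts of any prescribed measures.

A *weighted space* consists of such a distribution $\mu$, a finite family $\mathcal F\subset\mathcal Q$, and nonnegative weights $w(Q)$ for $Q\in\mathcal F$. Put

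$$
H(x,z)=\sum_{Q\in\mathcal F}w(Q)Q(x)Q(z).
$$

This function is symmetric and takes finitely many values. Two points are *neighbors* if they lie in a common $Q\in\mathcal F$ with $\mu(Q)<\sigma$.

For a finite collection $A$ of points, we consider functions of the form

$$
F(x,A)=\sum_{z\in A}H(x,z)+G(x,A), \tag{2}
$$

where $G(x,A)$ does not decrease when points are added to $A$, and depends on $A$ only through the neighbors of $x$ in it.

The first lemma says that if $H(z,\cdot)$ takes values on many different scales, then $F(z,A)$ is very unlikely to be positive and small.

**Definition 3.** For a point $z$, let $\kappa(z)$ be the largest $\kappa>0$ for which there are sets $E_1,\dots,E_{2b}$, each of measure $\sigma$ and free of neighbors of $z$, such that

$$
H(z,u)\ge\kappa\quad(u\in E_1),\qquad H(z,u')\ge4H(z,u)\quad(u\in E_j,\ u'\in E_{j+1}).
$$

If there are no such sets, put $\kappa(z)=0$.

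**Lemma 1.** *For every point $z$ the following statements hold.*

(a) *There is a set $E(z)$ of measure at most $2b\sigma$ such that the values $H(z,u)>\kappa(z)$, taken at nonneighbors $u\notin E(z)$, lie in fewer than $2b$ intervals of the form $[h,4h)$.*

(b) *If $A$ consists of $k$ independent points with distribution $\mu$, then*

$$
\mathsf P\{0<F(z,A)\le\kappa(z)\}\le2^{-b}+b(1-2\sigma)^k .
$$

**Proof.** (a) Among the nonneighbors with $H(z,u)>\kappa(z)$, take a set $E_1$ of measure $\sigma$ carrying the smallest values. Let $h_1$ be the largest value on it. Among the nonneighbors with $H(z,u)\ge4h_1$, choose $E_2$ and $h_2$ in the same way. Continue until the remaining candidates have measure less than $\sigma$.

By the maximality of $\kappa(z)$, fewer than $2b$ sets are formed. Let $E(z)$ be their union together with the remaining candidates. All other values in question lie in the intervals $[h_j,4h_j)$.

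(b) Assume $\kappa(z)>0$ and take the sets of Definition 3; they are disjoint. Except with probability $b(1-2\sigma)^k$, each union $E_{2j-1}\cup E_{2j}$ contains a point of $A$. Condition on which union, if any, contains each point. Condition also on the positions of all points except the first one in each union.

Generate that first point by drawing $u_{2j-1}\in E_{2j-1}$ and $u_{2j}\in E_{2j}$ and choosing between them with a fair coin. The $b$ coins do not affect $G(z,A)$. Write $h_i=H(z,u_i)$ and $h_0=0$. If two outcomes of the coins last differ at position $j$, their values of $F$ differ by at least

$$
h_{2j}-h_{2j-1}-\sum_{i<j}(h_{2i}-h_{2i-1})\ge3h_{2j-1}-h_{2j-2}\ge2\kappa(z).
$$

Thus at most one outcome gives a value in $(0,\kappa(z)]$. ∎

The decision on a withdrawn object depends on all the other objects, so martingale inequalities do not apply directly. We look for ordered groups in which later objects can be replaced by fixed substitutes at little cost to the earlier ones. The cost will be covered either by the vote of the withdrawn object or by Lemma 1(b). The device of comparing the sliding check with a check on a small group comes from [8].

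**Definition 4.** A *chain* is a sequence of disjoint *blocks* $B_1,\dots,B_b$, each of measure $\theta$, together with numbers $\gamma_1,\dots,\gamma_b\ge0$, satisfying two conditions. Below, $\mu_a$ is $\mu$ conditioned on $B_a$.

(i) Each block is of *type I*, meaning $H(x,x')\ge\gamma_a$ for all $x,x'\in B_a$, or of *type II*, meaning $\kappa(x)\ge\gamma_a$ for all $x\in B_a$.

(ii) Draw all points $x_a,r_a$ independently from the distributions $\mu_a$. With probability at least $1-\varepsilon$, for all $a<c$,

$$
x_c\text{ and }r_c\text{ are not neighbors of }x_a,\qquad |H(x_a,x_c)-H(x_a,r_c)|\le\frac{\gamma_a}{2b}. \tag{3}
$$

**Lemma 2.** *Let the VC dimension of $\mathcal Q$ be at most $1/\theta$. Suppose that, in every weighted space, every set of measure at least $\varepsilon$ contains a chain. Then for $m\ge\theta^{-6}$, every $P$, and every algorithm over $\mathcal Q$,*

$$
\mathsf P\{\varphi_{sl}>\varphi+10\varepsilon\}\le e^{-t}.
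$$

**Proof.** *Step 1: passage to one class.* Condition on all labels and on the objects of $K_2$. The objects of $K_1$ form a collection $A$ of $k$ independent points with the class distribution $\mu$. Assume for now that $k\ge\varepsilon m$, so that $k\ge\theta^{-5}$.

Let $\mathcal F$ consist of the conjunctions having a nonzero weight. Put $w(Q)=W_1(Q)$ if $k_2(Q)=0$, and $w(Q)=W_1'(Q)$ otherwise. Then $\Gamma_1(x)=\sum_{z\in A}H(x,z)$.

Let $-G(x,A)$ be the estimate $\Gamma_2(x)$, modified so that every conjunction with $\mu(Q)\ge\sigma$ is treated as inadmissible for $K_2$. Since $W_2\ge W_2'$, this $G$ has the properties required in (2).

By the VC inequality [12, Ch. 12], every conjunction of $\mathcal F$ with $\mu(Q)\ge\sigma$ contains at least two points of $A$, except with probability

$$
8(k+1)^{1/\theta}e^{-k\sigma^2/128}\le e^{-2t}.
$$

When this holds, $F=\Gamma_1-\Gamma_2$ both for $A$ and for every $A\setminus x$. Put

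$$
\alpha=\mu\{x:F(x,A)>0\},\qquad \hat\alpha=\frac1k\,\bigl|\{x\in A:F(x,A\setminus x)>0\}\bigr| .
$$

We show that $\hat\alpha\le\alpha+8\varepsilon$, except with probability $O(te^{-2t})$.

*Step 2: division into groups.* Call $x\in A$ *borderline* if $0<F(x,A\setminus x)\le\kappa(x)$. By Lemma 1(b) and Markov's inequality, at most $\varepsilon k$ points are borderline, except with probability $te^{-2t}$.

Extract disjoint chains until the remainder has measure less than $\varepsilon$. By Chernoff's inequality, every block contains at least $s=\lceil(1-\varepsilon)\theta k\rceil$ points of $A$, except with probability $\theta^{-1}e^{-\varepsilon^2\theta k/2}\le e^{-2t}$. Note that $s\le\theta k$.

Condition on an assignment of the points to blocks for which this holds. Using only the indices of the points, form $s$ disjoint *groups* $(x_1,\dots,x_b)$ for each chain, with $x_a\in B_a$. At most $2\varepsilon k$ points remain outside the groups. The points in the groups are independent and have distributions $\mu_a$. Supply each group with its own independent substitutes $r_a$, drawn from $\mu_a$.

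*Step 3: one group.* Call $x\in B_a$ *disturbed* if (3), with $x$ in place of $x_a$, fails for some $c>a$. Obtain $A_a$ from $A\setminus x_a$ by replacing $x_c$ with $r_c$ for all $c>a$. For an undisturbed $x\in B_a$,

$$
|F(x,A\setminus x_a)-F(x,A_a)|\le\gamma_a/2. \tag{4}
$$

Fix one type for each block, and define

$$
D_a=\begin{cases}\{x\in B_a:F(x,A_a)>-\gamma_a/2\}&\text{for type I},\\ \{x\in B_a:F(x,A_a)>\gamma_a/2\}&\text{for type II}.\end{cases}
$$

These sets have two properties.

First, if $x_a$ is neither disturbed nor borderline and $F(x_a,A\setminus x_a)>0$, then $x_a\in D_a$. This follows from (4); for type II we use $F(x_a,A\setminus x_a)>\kappa(x_a)\ge\gamma_a$.

Second, every undisturbed $x\in D_a$ has $F(x,A)>0$. Indeed,

$$
F(x,A)\ge F(x,A\setminus x_a)+H(x,x_a).
$$

For type I, the first term on the right exceeds $-\gamma_a$ and the second is at least $\gamma_a$. For type II, the first term is already positive.

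Put

$$
V=\frac1b\sum_a\bigl(\mathbf 1\{x_a\text{ is disturbed}\}+\mu_a\{x:x\text{ is disturbed}\}\bigr),\qquad Z=\frac1b\sum_a\bigl(\mathbf 1\{x_a\in D_a\}-\mu_a(D_a)\bigr).
$$

By the two properties, the number of nonborderline points of the group that are counted in $\hat\alpha$ is at most

$$
\sum_a\mu_a\{x:F(x,A)>0\}+b(V+Z). \tag{5}
$$

Given the substitutes and the points outside the group, $D_a$ depends only on $x_1,\dots,x_{a-1}$. The Azuma–Hoeffding inequality therefore gives $\mathsf P\{Z>\varepsilon\}\le e^{-2\varepsilon^2b}=e^{-2t}$.

*Step 4: summation.* Since $Z\le1$, Markov's inequality applied to the share of groups with $Z>\varepsilon$ shows that the average of $Z$ is at most $2\varepsilon$, except with probability $te^{-2t}$.

The quantity $V$ depends only on its own group and substitutes. It lies in $[0,2]$, and its mean is at most $2\varepsilon$ by (ii). There are at least $k/(2b)$ groups. By Hoeffding's inequality, the average of $V$ is at most $3\varepsilon$, except with probability $e^{-2t}$.

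Each block is used by $s$ groups, so the first terms in (5) add up to at most $s\alpha/\theta\le k\alpha$. Adding the borderline and ungrouped points gives $\hat\alpha\le\alpha+8\varepsilon$.

The same argument applies to $K_2$. A class with fewer than $\varepsilon m$ rows contributes at most $\varepsilon$ to $\varphi_{sl}$. The class frequencies differ from the class probabilities by at most $\varepsilon$, except with probability $e^{-2t}$. Hence $\varphi_{sl}\le\varphi+10\varepsilon$, except with probability $O(te^{-2t})$, which is at most $e^{-t}$ for $t\ge t_0$. ∎

## 4. FAMILIES OF FINITE PAIR DIMENSION

The weights may be spread over arbitrarily many orders of magnitude. The next lemma shows that chains nevertheless exist, with a block measure that does not depend on the weights.

**Lemma 3.** *Let $N(\mathcal Q)\le N$ and $2\le N\le t$. Put*

$$
\rho=t^{-20(N+1)^2},\qquad\sigma=\frac{\rho}{4b},\qquad\theta=\sigma\,t^{-C_1N^4},
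$$

*where $C_1$ is sufficiently large. Then, in every weighted space, every set $R$ with $\mu(R)\ge\varepsilon$ contains a chain.*

**Proof.** *Step 1: levels.* For $\ell\in\{2^j:j\in\mathbb Z\}$ we construct sets $R_\ell\subset R$ that shrink as $\ell$ decreases. With the notation

$$
\mathcal F_\ell=\{Q\in\mathcal F:\mu(Q\cap R_\ell)\ge\rho\},
$$

they will satisfy

$$
w(\mathcal F_\ell)\le\ell,\qquad\mu\{z\in R_\ell:\kappa(z)>\rho\ell/4\}\le\rho/4. \tag{6}
$$

For all sufficiently large $\ell$, take $R_\ell=R$. Given $R_\ell$, put

$$
f(x)=\sum_{Q\in\mathcal F_\ell}w(Q)Q(x),\qquad L=\{x\in R_\ell:\max(f(x),\kappa(x))>\rho\ell/8\}.
$$

If $\mu(L)\ge\rho/4$, give the points of $L$ the *level* $\ell(x)=\ell$ and put $R_{\ell/2}=R_\ell\setminus L$. Otherwise put $R_{\ell/2}=R_\ell$.

In both cases $\mu(L\cap R_{\ell/2})\le\rho/4$, which gives the second inequality in (6) for $\ell/2$. The first follows from

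$$
\rho\,w(\mathcal F_{\ell/2})\le\int_{R_{\ell/2}}f\,d\mu\le\frac{\rho\ell}8+\ell\cdot\frac\rho4<\frac{\rho\ell}2 .
$$

At most $4/\rho$ positive levels are assigned, so $R_\ell$ equals a fixed set $R_0$ for all small $\ell$. Its points receive level $0$, and the corresponding family $\mathcal F_0$ has weight zero. Also put $R_\infty=R$. Then $R_\ell=\{x\in R:\ell(x)\le\ell\}$ in all cases.

Set $\gamma(x)=\rho\ell(x)/16$. Write $H(x,z)=H^+(x,z)+H^-(x,z)$, where $H^+$ is the contribution of the conjunctions in $\mathcal F_{\ell(x)}$.

*Step 2: arcs and their colors.* An ordered pair $(x,z)\in R^2$ with $\ell(z)\le\ell(x)$ is an *arc* if $x$ and $z$ are neighbors or if $H^-(x,z)>\gamma(x)/(4b)$. Its *color* $\chi$ is defined as follows:

- $\chi=\infty$ if the points are neighbors;
- $\chi=0$ if they are not neighbors and $\ell(x)=0$;
- otherwise, $\chi$ is the larger of $\ell(x)$ and the greatest power of two strictly below $H(x,z)$.

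Every arc satisfies $\chi\ge\ell(x)$ and has a *witness* $Q_{xz}\in\mathcal F$ with

$$
x,z\in Q_{xz},\qquad\mu(Q_{xz}\cap R_\chi)<\rho. \tag{7}
$$

For $\chi=\infty$, this follows from the definition of neighbors. For $\chi=\ell(x)$, it follows from $H^-(x,z)>0$. In the remaining case, it follows from $w(\mathcal F_\chi)\le\chi<H(x,z)$.

Call an arc of finite positive color *exceptional* if $\kappa(z)>\rho\ell(x)/4$ or $x\in E(z)$. Call all other arcs *regular*. By (6) and Lemma 1(a), the exceptional arcs have $\mu^2$-measure at most $\rho/4+2b\sigma\le\rho$.

Fix $z$. Consider a regular arc $(x,z)$ of finite positive color, and put $h=H(x,z)$. Then

$$
h>\frac{\rho\ell(x)}{64b}\ge\frac{\kappa(z)}{16b},\qquad\frac h2\le\chi\le\frac{64b\,h}\rho .
$$

By Lemma 1(a) and the symmetry of $H$, the value $h$ lies in $(\kappa(z)/(16b),\kappa(z)]$ or in one of fewer than $2b$ intervals with endpoint ratio 4. Hence the number of colors on regular arcs ending at $z$ is at most

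$$
2+2b\bigl(12+\log_2(b^2/\rho)\bigr)\le t^6/4. \tag{8}
$$

The last inequality uses $N\le t$.

*Step 3: a set with few arcs.* Put $\delta=t^{-8}$. We claim that some $U\subset R$ with $\mu(U)\ge\rho$ contains arcs of $\mu^2$-measure at most $\delta\mu(U)^2$.

Suppose not, and put $u=t^{-15(N+1)}$. Since $\rho\le\delta u^2/2$, every $U\subset R$ with $\mu(U)\ge u$ contains regular arcs of measure at least $\delta\mu(U)^2/2$. Let $U^*$ consist of the points $z\in U$ that receive regular arcs from a subset of $U$ of measure at least $\delta\mu(U)/4$. Then $\mu(U^*)\ge\delta\mu(U)/4$. By (8), every $z\in U^*$ receives regular arcs of a single color from a set $U(z)\subset U$ of measure at least $t^{-14}\mu(U)$.

Start with $U_0=R$. For $i=0,\dots,N$, draw $z_i$ from $\mu$ conditioned on $U_i^*$, put $U_{i+1}=U_i(z_i)$, and let $\chi_i$ be the color used. For these $i$ we have

$$
\mu(U_i)\ge t^{-14i-1},\qquad\mu(U_i^*)\ge u .
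$$

So the process is well defined, and $(z_0,\dots,z_N)$ has density at most $u^{-(N+1)}$ with respect to $\mu^{N+1}$.

For $i<j$, the pair $(z_j,z_i)$ is an arc of color $\chi_i$. Moreover, *all* the points $z_0,\dots,z_N$ lie in $R_{\chi_i}$. Indeed, the arcs from $z_N$ give $\ell(z_p)\le\ell(z_N)\le\chi_i$ for every $p$.

Fix $i<j$ and $p\notin\{i,j\}$. Consider the tuples in which $(z_j,z_i)$ is an arc, of some color $\chi$, and $z_p\in Q_{z_jz_i}\cap R_\chi$. By (7), they have $\mu^{N+1}$-measure at most $\rho$. The probability that some witness contains a third point of our tuple is therefore at most

$$
(N+1)^3\rho\,u^{-(N+1)}=(N+1)^3t^{-5(N+1)^2}<1 .
$$

Thus there are $N+1$ points in which every pair is cut out by a conjunction. Since $N+1\ge3$, the underlying objects are distinct. This contradicts $N(\mathcal Q)\le N$ and proves the claim.

*Step 4: making $H^+$ nearly constant.* Let $\pi$ be the sum of the measures $\ell^{-1}w|_{\mathcal F_\ell}$ over the positive levels that were assigned. Its total mass is at most $4/\rho$. Let $D(z,z')$ be the $\pi$-measure of the conjunctions that contain exactly one of $z,z'$.

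The dual system, formed by the sets $\{Q\in\mathcal F:z\in Q\}$, has VC dimension less than $\binom{N+1}2\le N^2$. Otherwise, index $\binom{N+1}2$ shattered conjunctions by the pairs in $\{0,\dots,N\}$. For each $i$, choose a point lying in exactly those of them whose index contains $i$. Every pair of these $N+1$ points would be cut out.

Haussler's theorem [13] states the following. In a system of VC dimension at most $v$, a subfamily whose pairwise symmetric differences have probability greater than $\eta$ has at most $e(v+1)(2e/\eta)^v$ members. Apply it to the normalization of $\pi$, with $\eta=\rho^2/(512b)$; if $\pi=0$, there is nothing to do. A maximal separated subfamily gives a partition of $R$ into $t^{O(N^4)}$ parts of $D$-diameter at most $\rho/(64b)$.

Refine the partition by the level, and by whether $\kappa(x)>2\gamma(x)$. There are then at most $t^{C_1N^4}$ parts. For any $x\in R$ and any $z,z'$ in one part,

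$$
|H^+(x,z)-H^+(x,z')|\le\ell(x)D(z,z')\le\gamma(x)/(4b). \tag{9}
$$

Each part satisfies condition (i) with its own value of $\gamma$. This is immediate if its level is zero or if $\kappa>2\gamma$ on it. Otherwise, the definition of $L$ gives $H^+(x,x)>2\gamma$ on the part, and (9) gives $H(x,x')\ge\gamma$.

*Step 5: choice of the chain.* Intersect the parts with the set $U$ from Step 3. Cut each intersection into blocks of measure $\theta$, discarding less than $\theta$ from each. The number $n$ of blocks is at least $\mu(U)/(2\theta)\ge b$. Arrange them in nonincreasing order of level and select $b$ of them uniformly at random, keeping this order.

Draw $x_a,r_a$ as in (ii). A given pair of blocks is selected with probability at most $(b/n)^2$. Hence the probability that $(x_a,x_c)$ or $(x_a,r_c)$ is an arc for some $a<c$ is at most

$$
2\Bigl(\frac bn\Bigr)^2\frac{\delta\mu(U)^2}{\theta^2}\le8b^2\delta\le\varepsilon .
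$$

Some fixed selection therefore satisfies the same bound. If neither pair is an arc, then neither $x_c$ nor $r_c$ is a neighbor of $x_a$, and both values of $H^-$ lie in $[0,\gamma(x_a)/(4b)]$. Together with (9), this gives (3). ∎

**Theorem 1.** *Let $N(\mathcal Q)\le N$, where $N\ge2$. Let $t\ge2$ and $m\ge(Nt)^{CN^4}$. Then, for every distribution and every algorithm $\mathcal A$ over $\mathcal Q$,*

$$
\mathsf P\{\varphi_{sl}(\mathcal A)>\varphi(\mathcal A)+1/t\}\le e^{-t}.
$$

**Proof.** Apply Lemmas 2 and 3 with $\lceil t_0Nt\rceil$ in place of $t$. The VC dimension is at most $N\le1/\theta$, and $\theta^{-6}\le(Nt)^{CN^4}$. ∎

Let $\bar\varphi_{m-1}(\mathcal A)$ denote the mean accuracy on tables of length $m-1$.

**Corollary 1.** *Let $\hat{\mathcal A}$ maximize $\varphi_{sl}$ over a fixed list $\mathcal A_1,\dots,\mathcal A_M$, and let $0<\eta\le1/2$. If the hypotheses of Theorem 1 hold with $t=\max\{1/\eta,\ln(M/\eta)\}$, then*

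$$
\mathsf E\,\varphi(\hat{\mathcal A})\ge\max_j\bar\varphi_{m-1}(\mathcal A_j)-2\eta .
$$

**Proof.** By the union bound, $\varphi(\hat{\mathcal A})\ge\max_j\varphi_{sl}(\mathcal A_j)-\eta$ with probability at least $1-\eta$. Take expectations and use $\mathsf E\varphi_{sl}(\mathcal A_j)=\bar\varphi_{m-1}(\mathcal A_j)$. ∎

Thus, for fixed $N$ and large $m$, the sliding check selects a nearly best algorithm from $\exp(m^c)$ candidates, where $c=c(N)>0$.

## 5. LISTS OF ALGORITHMS ON WHICH THE SLIDING CHECK FAILS

We construct votes that depend on the table through only a few sums. The list contains an algorithm for every possible value of these sums. For the one that matches the table, all votes cancel except the trace left by the withdrawn row.

A related cancellation is known for leave-one-out encoding of categorical features [14, Section 3]. Here the trace must favor the correct class although all weights are nonnegative.

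**Lemma 4.** *Let $0<\eta<1/4$, let $m$ be sufficiently large in terms of $\eta$, and put $n=\lceil10m/\eta^2\rceil$. Let $v_1,\dots,v_n$ be unit vectors in $\mathbb R^r$, where $r\le m^{1/3}$. Suppose that $X$ contains a set $Y=\{1,\dots,n,o_1,o_2\}$ in which conjunctions cut out all pairs $\{x,o_y\}$ and all pairs $\{x,z\}$ with $\langle v_x,v_z\rangle\ne0$, where $x,z\in\{1,\dots,n\}$.*

*Then there are a distribution with nonoverlapping classes and a list of at most $n^{20r^2}$ logic algorithms such that, with probability at least $1-\eta$,*

$$
\max_{\mathcal A}\varphi_{sl}(\mathcal A)\ge1-\eta,\qquad\max_{\mathcal A}\varphi(\mathcal A)\le\tfrac12+\eta . \tag{10}
$$

*For $r=1$, a list of at most $m^9$ algorithms suffices.*

**Proof.** Put $o_y$ in the class $K_y$ and give it probability $\eta^2/20$. Divide the remaining probability equally among the *ordinary* objects $1,\dots,n$. For the moment, choose their classes by independent fair coins. Write $s(x)=1$ for $x\in K_1$ and $s(x)=-1$ for $x\in K_2$.

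Define

$$
\Lambda(x,z)=\langle v_x,v_z\rangle^2\bigl((x-z)^2-1\bigr).
$$

Then $\Lambda(x,z)\ge0$ for $x\ne z$, whereas $\Lambda(x,x)=-1$. Summing over the ordinary rows of a table, put

$$
q_T(x)=\sum_{z\in T}s(z)\Lambda(x,z)=v_x^{\top}\bigl((x^2-1)A_0-2xA_1+A_2\bigr)v_x,\qquad A_j=\sum_{z\in T}s(z)z^jv_zv_z^{\top}. \tag{11}
$$

*The list.* An algorithm is indexed by integers $1\le m_1,m_2\le m$ and by three $r\times r$ matrices whose entries are multiples of $1/(4n^2r)$ in $[-n^3,n^3]$. Let $\tilde q$ be obtained by substituting these matrices for the $A_j$ in (11). Fix a conjunction $Q_{xz}$ for each pair in the hypothesis, and put

$$
W_1(Q_{xz})=W_2(Q_{xz})=\Lambda(x,z)\quad\text{for ordinary }x\ne z,
$$

$$
W_1(Q_{xo_1})=\frac{\max(-\tilde q(x),0)}{m_1},\qquad W_2(Q_{xo_2})=\frac{\max(\tilde q(x),0)}{m_2}.
$$

All other weights vanish. The list does not depend on the coins, and its length is at most $m^2(8n^5r+1)^{3r^2}\le n^{20r^2}$.

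For every $T$, rounding the entries of the $A_j$ produces a function $\tilde q$ with

$$
|q_T(x)-\tilde q(x)|\le\frac{x^2+2x}{8n^2}<1,\qquad x=1,\dots,n. \tag{12}
$$

If $r=1$, each $A_j$ is an integer of absolute value at most $mn^j$. Keeping only these indices leaves at most $27m^5n^3\le m^9$ algorithms, and (12) still holds.

*The sliding check.* With probability at least $1-\eta/5$, both $o_1$ and $o_2$ occur in $T$. Take the algorithm for which $m_1,m_2$ are their multiplicities and (12) holds.

Let an ordinary object $x$ occur exactly once, and withdraw it. Each chosen conjunction containing $x$ now contains copies of at most one training object, so it is admissible for that object's class. Consequently,

$$
\Gamma_1(x)-\Gamma_2(x)=q_{T\setminus x}(x)-\tilde q(x)=s(x)+q_T(x)-\tilde q(x).
$$

By (12), $x$ is recognized correctly.

A given row is nonordinary or repeated with probability at most $\eta^2/10+m/n\le\eta^2/5$. By Markov's inequality, the share of such rows exceeds $\eta$ with probability at most $\eta/5$. This gives the first inequality in (10).

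*The accuracy.* Given $T$, the decisions of every algorithm are fixed, while the classes of the ordinary objects absent from $T$ remain independent and fair. A given algorithm recognizes more than $(1+\eta)n/2$ of these objects with probability at most $e^{-\eta^2n/2}\le e^{-5m}$.

The logarithm of the list length is at most $20m^{2/3}\ln n$. Hence, except with probability $\eta/5$, all algorithms satisfy

$$
\varphi\le(1+\eta)/2+\eta^2/5\le1/2+\eta .
$$

The total failure probability, averaged over the coins, is less than $\eta$. It is therefore less than $\eta$ for some fixed assignment of classes. ∎

**Theorem 2.** *For every $0<\eta<1/4$ there is a constant $C_\eta$ with the following property. If $C_\eta\le m\le N(\mathcal Q)/C_\eta$, then there are a distribution with nonoverlapping classes and a list of at most $m^9$ logic algorithms over $\mathcal Q$ for which (10) holds with probability at least $1-\eta$.*

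**Proof.** Apply Lemma 4 with $r=1$ to $n+2$ objects in which every pair is cut out. ∎

The overestimate also leads to a wrong choice. Add to this list the logic algorithm with $W_y(Q_{xo_y})=1$ for all ordinary $x\in K_y$ with $x\le0.9n$, and no other nonzero weights. For small $\eta$ and large $m$, its accuracy and its sliding check are both close to $0.9$ with high probability. The sliding check passes it over for an algorithm of accuracy at most $1/2+\eta$.

**Corollary 2.** *For every family $\mathcal Q$ and all sufficiently large $M$:*

(a) *if $N(\mathcal Q)\le N$, where $N\ge2$, then $m(\mathcal Q,M)\le(N\ln M)^{CN^4}$;*

(b) *if $N(\mathcal Q)=\infty$, then $m(\mathcal Q,M)\ge M^{1/9}$.*

*In particular, $m(\mathcal Q,M)=M^{o(1)}$ if and only if the pair dimension is finite.*

**Proof.** For (a), use Theorem 1 with $t=10\ln M$ and the union bound. For (b), use Theorem 2 with $\eta=0.1$ and $m=\lfloor M^{1/9}\rfloor$. ∎

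**Proposition 1.** *For every $a\ge1$ there is a family of finite pair dimension with $m(\mathcal Q,M)\ge(\ln M)^a$ for all large $M$.*

**Proof.** Alon and Szegedy [15] proved that for every $p$ there is a $k$ such that each space $\mathbb R^r$ contains at least $r^p$ nonzero vectors, any $k+1$ of which include an orthogonal pair. Take $p=4a$.

For each large $m$, put $n=1000m$ and $r=\lceil n^{1/p}\rceil\le m^{1/3}$. Normalize $n$ such vectors, and form a set $Y$ whose conjunctions are exactly the pairs required in Lemma 4 with $\eta=0.1$. Let $\mathcal Q$ be the union of these families on disjoint sets $Y$.

A set in which every pair is cut out contains at most $k$ ordinary objects and one object $o_y$. Hence $N(\mathcal Q)\le k+1$. For length $m$, the list in Lemma 4 has logarithmic size at most $20r^2\ln n\le m^{1/a}$. It remains to take $m=\lfloor(\ln M)^a\rfloor$. ∎

## 6. ON REAL AND BINARY FEATURES

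The pair dimension of boxes grows doubly exponentially in $d$, so Theorem 1 gives a poor exponent for them. A direct construction of chains does much better. Its first step is a positive-fraction form of the Erdős–Szekeres theorem; see [16] for sharper results of that kind.

**Theorem 3.** *Let $\mathcal Q$ be the family of boxes in $\mathbb R^d$. Let $t\ge2$ and $m\ge t^{Cd2^d}$. Then, for every distribution and every algorithm over $\mathcal Q$,*

$$
\mathsf P\{\varphi_{sl}>\varphi+1/t\}\le e^{-t}.
$$

**Proof.** First let $t\ge t_0$ be an integer. In the notation of Section 3, put

$$
g=b(4b+3),\qquad q=2d\,g^{2^{d-1}},\qquad\theta=\sigma=\frac{\varepsilon}{2q^d}.
$$

The VC dimension of boxes is $2d\le1/\theta$, and $1/\theta=t^{O(d2^d)}$. We find a chain in every set $R$ with $\mu(R)\ge\varepsilon$.

For each coordinate, order $R$ by that coordinate, breaking ties by the tag, and divide it into $q$ consecutive slabs of equal measure. The slabs determine $q^d$ cells. Call a cell *heavy* if its measure is at least $\mu(R)/(2q^d)$. The heavy cells have total measure at least $\mu(R)/2$.

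The cells sharing a slab with a given cell have total measure at most $d\mu(R)/q$. We can therefore choose greedily $q/(2d)=g^{2^{d-1}}$ heavy cells, no two of which share a slab.

Sort these cells by the first coordinate. A sequence of length $n^2$ has a monotone subsequence of length $n$. Applying this fact $d-1$ times gives $g$ cells that are monotone in every coordinate. Choose in them blocks $B_1,\dots,B_g$ of measure $\theta$. Then

$$
\text{a box that meets }B_a\text{ and }B_c\text{ contains }B_e\text{ whenever }a<e<c. \tag{13}
$$

Let $\gamma_a$ be the total weight of the boxes containing $B_a$. With these numbers, all blocks are of type I. Introduce a second order on the blocks, by nonincreasing $\gamma_a$.

Fix $a$. Let $c_1<c_2<\cdots$ be the indices greater than $a$ whose blocks follow $B_a$ in the second order. For $j\ge2$, let $\Delta_j$ be the total weight of the boxes that meet $B_a$ and $B_{c_j}$ but do not contain $B_{c_j}$. By (13), such a box contains $B_{c_1},\dots,B_{c_{j-1}}$. Thus no box is counted twice, and

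$$
\sum_{j\ge2}\Delta_j\le\gamma_{c_1}\le\gamma_a .
$$

Say that $B_a$ *forbids* $B_{c_1}$ and every $B_{c_j}$ with $\Delta_j>\gamma_a/(2b)$. These are at most $2b+1$ blocks. Treat the indices less than $a$ symmetrically.

Let $B_c$ follow $B_a$ in the second order without being forbidden by it. Then

$$
|H(x,z)-H(x,z')|\le\gamma_a/(2b)\qquad(x\in B_a,\ z,z'\in B_c).
$$

Moreover, any box meeting both blocks contains a whole intermediate block, so it has measure at least $\sigma$. Hence the two blocks contain no pair of neighbors.

Go through the second order, repeatedly selecting the first remaining block and deleting the at most $4b+2$ blocks it forbids. This produces $b$ blocks satisfying (3) identically, which form a chain.

Lemma 2 now applies. Replacing $t$ by $\lceil t_0t\rceil$ gives the stated bound for all $t\ge2$. ∎

Fix $a\ge9$ and let $d$ depend on $m$. Call the sliding check *reliable* if, for every $\eta>0$, the probability that $\max(\varphi_{sl}-\varphi)>\eta$ tends to zero as $m\to\infty$, uniformly over distributions and over lists of at most $m^a$ algorithms.

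**Corollary 3.** (a) *For boxes in $\mathbb R^d$, the sliding check is reliable if*

$$
d\le\log_2\log_2m-3\log_2\log_2\log_2m,
$$

*and it is not reliable if $d\ge\log_2\log_2m+2$.*

(b) *For intervals of $E^d$, it is reliable if $2^d=o(m)$, and it is not reliable if $d\ge5\log_2m$.*

**Proof.** (a) In the first range, Theorem 3 applies for large $m$ with $t=\ln^2m$, and $m^ae^{-t}\to0$.

For the second range we use $N(\mathcal Q)\ge2^{2^{d-1}}$, a bound that goes back to de Bruijn (see [17]). We recall the construction. Suppose the points of $Y\subset\mathbb R^d$ differ in every coordinate and none lies in the minimal box of two others. For small $\lambda>0$, consider the $|Y|^2$ points

$$
(u+\lambda u',\ u_1-\lambda u'_1)\in\mathbb R^{d+1},\qquad u,u'\in Y .
$$

They have the same properties. This is clear for triples whose vectors $u$ are all equal or all distinct. If exactly two points share $u$, they are ordered oppositely by the first and last coordinates, while the third point lies on one and the same side of both in these coordinates. So none of the three lies in the box of the other two.

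Starting with two points on a line gives the bound. In the second range it yields $N(\mathcal Q)\ge m^2$, and Theorem 2 applies.

(b) Returning a row to the table can only help its own class. Hence $\varphi_{sl}$ is at most the accuracy on the training table. If $2^d=o(m)$, the empirical distribution approaches $P$ in total variation, uniformly in $P$. This proves reliability.

Erdős and Füredi [18] showed that $E^d$ contains $\lfloor\frac12(2/\sqrt3)^d\rfloor$ vertices spanning no right angle. A third vertex $u$ lies in $Q(x,z)$ exactly when $\langle x-u,z-u\rangle=0$. Thus every pair of these vertices is cut out. For $d\ge5\log_2m$ and large $m$, their number exceeds $m^{1.03}$, and Theorem 2 applies. ∎

The criterion also separates geometrically similar families of small VC dimension. For closed discs in the plane, the pairs cut out of a finite set are edges of its planar Delaunay graph. Hence $N\le4$, and the critical length is polylogarithmic in $M$.

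For closed balls in $\mathbb R^3$, consider the points $(s,s^2,s^3)$ with $s>0$. On this curve, the inequality defining a ball takes the form $s^6+s^4+p(s)\le0$, where $p$ has degree at most three. Choose $p$ so that there are double roots at two prescribed values of $s$. By Descartes' rule there are no other positive roots, so the corresponding ball cuts out exactly that pair. Hence $N=\infty$, and the critical length is at least $M^{1/9}$.

The results above concern finite lists, which include parametric models whose parameters are stored with finite precision. They do not cover optimization over a continuum of weights or over the object weights used in [1]. The best possible exponent in Theorem 1 also remains undetermined: it is unbounded as a function of $N$ and is at most $O(N^4)$.
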